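# Online Node Labeling for Directed Graphs and All Submodular Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online node classification when label smoothness is measured by a directed cut or, more generally, by any nonnegative submodular function $f$. Kernel and spanning-tree methods require an undirected graph, and Zhou, Sun and Babanezhad (2023) asked whether fast online labeling extends to directed ones. We show that it does, with a guarantee adapted to each graph. Suppose that some learner, however slow, makes at most $g(f(S))$ mistakes on every labeling $S$, where $g$ is concave. Given only a value oracle for $f$, we obtain $\widetilde O(g(f(S)))$ mistakes and $\widetilde O(\sqrt{T g(f(S))})$ regret in polynomial time. For directed graphs and hypergraphs, preprocessing takes almost-linear time and each prediction takes polylogarithmic time. The main step is a structure theorem: for a submodular cost, every such mistake bound is explained, up to logarithmic factors, by a random linear ordering of the nodes.

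## 1. Introduction

In online node labeling, a graph is known in advance, its nodes are queried one at a time, and the learner predicts each label before seeing it. Links often carry evidence in one direction only. A trusted web page rarely links to spam, whereas spam links freely to trusted pages. The natural smoothness of a set $S$ of trusted pages is then the weight of the arcs *leaving* $S$.

Existing methods mostly follow one of two approaches. The first predicts with a Laplacian kernel (Herbster et al., 2005; Rakhlin and Sridharan, 2017), which Zhou et al. (2023) approximate by local push. The second draws a spanning tree and flattens it into a path, called a *spine* (Herbster et al., 2008; Cesa-Bianchi et al., 2013). Both need symmetry, and discarding directions can lose everything. In a transitive tournament, the labelings with directed cut zero can be learned with $O(\log n)$ mistakes. The underlying undirected graph is complete and says nothing about them.

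Zhou et al. (2023) close by asking about directed graphs. No bound in terms of the cut size alone is possible there. The zero cuts of an acyclic graph are the ideals of a partial order, which may be easy or hard to learn. We therefore ask whether one efficient algorithm can match, on every graph, the guarantee of the best learner designed for that graph.

**Our contributions.** We answer this up to logarithmic factors, for all guarantees that are concave in the cost.

- For every nonnegative submodular $f$, a mistake bound $a+bf(S)$ implies a random ordering of the nodes along which each $S$ changes label $O(\log^2 n)(a+bf(S))$ times in expectation (Theorem 4.3).
- A polynomial-time algorithm exploits this ordering without finding it. It needs only a value oracle for $f$ (Theorem 5.1).
- For directed graphs, the factor $O(\log^2 n)$ improves to $8$. An ordering with factor $O(\log n)$ can be sampled in almost-linear time, after which each prediction costs $O(\log n)$ (Theorems 4.5 and 5.2).

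The results are theoretical, and their proofs are in the appendix.

## 2. Related Work

**Online node labeling.** Cesa-Bianchi et al. (2009) gave an optimal algorithm for trees. For undirected graphs, Cesa-Bianchi et al. (2013) proved optimality up to logarithms in terms of the resistance-weighted cut. Herbster et al. (2015) use path covers of the acyclic graph that represents minimum cuts. Random playout (Cesa-Bianchi and Shamir, 2011) applies to general classes when the queries are known in advance. Its guarantee is a Rademacher complexity, which does not yield a small mistake bound. Faster local PageRank (Zhou, 2026) speeds up the kernel approach on undirected graphs.

**Directed and submodular smoothness.** In the batch setting, Zhou et al. (2005) symmetrize a directed graph through its stationary distribution, and Hein et al. (2013) use hypergraph cuts. Yoshida (2026) studies sparsification of the one-sided directed energy. Guillory and Bilmes (2011) and John et al. (2026) choose which labels to request, under submodular costs and graph cuts respectively. We know of no published online guarantee that is near-optimal on every directed graph.

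**Techniques.** Lemma 4.1 adapts Razborov's (1992) induction over random functions, which he used to bound submodular complexity measures. Passing from packing bounds to paths with few crossings follows Chazelle and Welzl (1989). Our general learner follows the perturbed leader (Kalai and Vempala, 2005) with correlated noise (Dudík et al., 2017), and its stability analysis is that of Abernethy et al. (2019). Sampling trees from a symmetrized Held–Karp solution comes from Asadpour et al. (2010). Repeatedly thinning a set of representatives comes from Frieze et al. (1982).

## 3. Preliminaries

### 3.1 Notations and problem formulation

**Notations.** Let $\mathcal V=\{1,\dots,n\}$ with $n\ge2$, and put $\ell=\ln(2n)$. A binary labeling is identified with its set $S\subseteq\mathcal V$ of positive nodes. A *cost* is a function $f:2^{\mathcal V}\to\mathbb R_{\ge0}$ that is submodular:
$$f(A\cup B)+f(A\cap B)\le f(A)+f(B).$$
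We assume neither symmetry nor monotonicity.

A *directed cut cost* is given by a digraph $\mathcal G=(\mathcal N,\mathcal E,w)$ with $w\ge0$ and $\mathcal V\subseteq\mathcal N$:
$$f(S)=\min\{w(\delta^+U):U\subseteq\mathcal N,\ U\cap\mathcal V=S\}.$$
Here $\delta^+U$ and $\delta^-U$ are the arcs leaving and entering $U$. We write $m=|\mathcal N|+|\mathcal E|$.

Nodes outside $\mathcal V$ are never queried. They let us model partially labeled graphs and hypergraphs. For a hyperedge, add an arc $p\to q$ of the same weight, with heavy arcs $v\to p$ and $q\to v$ for each member $v$.

**Problem formulation.** An adversary fixes a sequence $(v_t,y_t)\in\mathcal V\times\{0,1\}$, $t\le T$, in which nodes may repeat. The learner sees $v_t$, predicts, and then sees $y_t$. Let $\widehat L_T$ be its expected number of mistakes, and let
$$L_T(S)=\sum_{t\le T}|y_t-\mathbf 1_S(v_t)|.$$
The regret against $S$ is $\widehat L_T-L_T(S)$. Running times count real arithmetic operations.

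### 3.2 Achievable bounds and spines

**Definition 3.1.** A function $g\ge1$ is *achievable* for $f$ if some randomized learner, with unlimited computation, has $\widehat L_T\le g(f(S))$ for every $S$ and every sequence with $L_T(S)=0$. A pair $(a,b)$ with $a\ge1$ and $b\ge0$ is achievable if $\Phi\mapsto a+b\Phi$ is. We then write
$$K(S)=a+bf(S).$$

Concave bounds are minima of affine ones, so it suffices to compete with pairs. Examples are the kernel Perceptron bound, which is affine in the cut $\Phi$, and the spine bound $O(\Phi\log(n/\Phi)+\Phi)$. The same benchmark governs regret.

**Lemma 3.2.** If a learner has regret at most $\sqrt{Tg(f(S))}$ for all $T$, all sequences and all $S$, then $4g$ is achievable.

For an ordering $\sigma$ of $\mathcal V$, let $\operatorname{sw}_\sigma(S)$ count the consecutive pairs separated by $S$. A random ordering with few such switches gives a fast learner by a standard argument.

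**Lemma 3.3.** Given a random ordering $\sigma$ and $\eta\in(0,1]$, there is a learner with $O(n)$ setup time and $O(\log n)$ time per round such that, for every $S$,
$$\widehat L_T\le(1+\eta)L_T(S)+\frac2\eta\big(\mathbb E\operatorname{sw}_\sigma(S)\,\ln n+2\big).$$

## 4. Spines for submodular costs

Section 4.1 proves a converse to Lemma 3.3 for every submodular cost. Section 4.2 sharpens it for directed cuts.

### 4.1 General costs

Fix sets $S_1,\dots,S_j$. The *code* of a node $v$ is $c(v)=(\mathbf 1_{S_1}(v),\dots,\mathbf 1_{S_j}(v))$, and $|c(v)|$ is its Hamming weight. Draw an independent fair bit $\xi_c$ for each $c\in\{0,1\}^j$, and define
$$R_t=\{v:|c(v)|>t\}\cup\{v:|c(v)|=t,\ \xi_{c(v)}=1\}.$$
The set $R_t$ labels the codes of weight $t$ at random, so it is hard to learn when many of them occur. Yet these sets are cheap on average.

**Lemma 4.1 (Random slices).** For every cost $f$ and every $j\ge1$,
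$$\sum_{t=1}^{j-1}\mathbb E f(R_t)\le\sum_{i=1}^jf(S_i).$$

**Corollary 4.2.** If $(a,b)$ is achievable, any sets $S_1,\dots,S_j$ produce at most $2\sum_iK(S_i)$ distinct codes.

**Theorem 4.3 (Spine theorem).** If $(a,b)$ is achievable for a cost $f$, there is a distribution over orderings of $\mathcal V$ such that
$$\mathbb E\operatorname{sw}_\sigma(S)\le16\ln^2(2n)\,\big(a+bf(S)\big)\qquad\text{for all }S\subseteq\mathcal V.$$

**Remark 4.4.** Submodularity cannot be dropped. On the $n$ points of a projective plane of order $q$, let $f$ be $0$ on lines and $n$ on all other sets. Then $(2,1)$ is achievable. Any two points are separated by $2q$ lines, so in every ordering the average line has $\Omega(\sqrt n)$ switches.

### 4.2 Directed cuts

Add to $\mathcal G$ a hub $o$, with arcs to and from every node. Let $\mathcal C(a,b)$ be the set of nonnegative circulations $x$ such that $x_e\le2bw_e$ on $\mathcal E$ and at most $2a$ units pass through $o$.

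**Theorem 4.5.** If $(a,b)$ is achievable for a directed cut cost, then some $x\in\mathcal C(a,b)$ satisfies
$$x(\delta^+U)\ge1\qquad\text{for every }U\subseteq\mathcal N\text{ that meets }\mathcal V.\tag{1}$$
Consequently, one can sample in polynomial time an ordering with $\mathbb E\operatorname{sw}_\sigma(S)\le8K(S)$ for all $S$.

A circulation crosses each cut equally in both directions, so its directions can be ignored. The theorem thus tells us how to symmetrize a digraph for learning: first extract a well-connected circulation. Condition (1) is the cut constraint of the Held–Karp relaxation for the asymmetric traveling salesman problem.

## 5. Online algorithms

### 5.1 Regret analysis for general costs: PerturbCut

The proof of Theorem 4.3 gives no efficient way to find the ordering. Even checking a candidate distribution contains submodular sparsest cut, which is hard to approximate with a value oracle (Svitkina and Fleischer, 2011). We use the ordering only to show that a certain convex program has a good solution.

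Set
$$h=\lfloor\log_2n\rfloor+1,\qquad\kappa=12\ell^{5/2},\qquad\gamma=4\sqrt{\ln(2T)}/\eta.$$
For nonempty $U\subseteq\mathcal V$, let
$$\mathcal A(U)=\{A\in\mathbb R^{U\times U}:A\succ0,\ \operatorname{tr}A^{-2}\le|U|,\ \operatorname{tr}A^2\le2hn\},$$
$$W(A)=\mathbb E_{\xi\sim N(0,I)}\max_{S\subseteq\mathcal V}\big[\langle A\xi,\mathbf 1_S\rangle-\kappa bf(S)\big].$$
Vectors on $U$ are padded with zeros. Both $\mathcal A(U)$ and $W$ are convex. The constraint on $A^{-2}$ forces enough noise to stabilize most predictions, and $W$ measures the harm that this noise does.

**Algorithm 1.** PerturbCut$(f,b,\eta,T)$

1. Set $U=\mathcal V$ and $z=0$.
2. While $U\ne\emptyset$:
   - Find $A\in\mathcal A(U)$ minimizing $W$ to expected additive error $1$.
   - Draw a fresh $\xi\sim N(0,I)$ and add $A\xi$ to $z$.
   - Remove from $U$ every $v$ with $\|A^{-1}e_v\|^2\le2$.
3. In round $t$, predict with the smallest set $S_t$ minimizing
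$$L_{t-1}(S)+\gamma\big(h\kappa bf(S)-\langle z,\mathbf 1_S\rangle\big).$$

**Theorem 5.1.** PerturbCut uses polynomial preprocessing time and one submodular minimization per round. For every $\eta\in(0,1]$, every $a$ such that $(a,b)$ is achievable, and every $S$,
$$\widehat L_T\le(1+2\eta)L_T(S)+O\!\left(\frac{\log^4(nT)}{\eta}\right)K(S).$$

### 5.2 Fast algorithm for directed graphs: FlowSpine

For directed cuts we replace the linear program (1) by $O(\log n)$ flow computations.

**Algorithm 2.** FlowSpine$(\mathcal G,a,b)$

1. Set $X=\mathcal V$. Repeat steps 2–4 for $R=\lceil24\ln n\rceil$ rounds, stopping early if $|X|=1$.
2. Split $X$ into $A$ and $B$ by independent fair coins. Take two copies of $\mathcal G$ with its hub, each with the capacities of $\mathcal C(a,b)$. Add a unit arc from copy 2 to copy 1 at each node of $A$, and from copy 1 to copy 2 at each node of $B$.
3. Find a circulation maximizing the flow on the unit arcs at $A$. Decompose its part in copy 1 into cycles and $A$–$B$ paths. Let $q(u,v)$ be the path flow from $u$ to $v$.
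4. Each $u\in A$ chooses parent $v$ with probability $q(u,v)$, and no parent with the remaining probability. Nodes that get a parent leave $X$.
5. Attach the nodes remaining in $X$ to one of them. Return a depth-first ordering of the resulting tree.

**Theorem 5.2.** Suppose the weights and $a,b$ are polynomially bounded integers after a common scaling. FlowSpine runs in time $m^{1+o(1)}$. If $(a,b)$ is achievable, then $\mathbb E\operatorname{sw}_\sigma(S)=O(\log n)K(S)$ for every $S$. With Lemma 3.3, it predicts in time $O(\log n)$ per round and satisfies
$$\widehat L_T\le(1+\eta)L_T(S)+O\!\left(\frac{\log^2n}{\eta}\right)K(S).$$

None of the parameters $a,b,\eta$ has to be known.

**Corollary 5.3.** Let $f$ take integer values in $[0,F]$, with $F\ge1$, and put $\tau=\ln\ln(4nFT)$. In each setting below there is a single algorithm with
$$\widehat L_T-L_T(S)=O\Big(\sqrt{T\big(\Lambda\,g(f(S))+\tau\big)}\Big)$$
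simultaneously for all $S$ and all achievable, concave, nondecreasing $g$. A variant makes $O(\Lambda g(f(S))+\tau)$ expected mistakes when $L_T(S)=0$.

| Cost | $\Lambda$ | Preprocessing | Time per prediction |
|---|---|---|---|
| Any submodular cost | $\log^4(nT)$ | polynomial | polynomial |
| Directed cut | $\log n$ | polynomial | $\operatorname{polylog}(nFT)$ |
| Directed cut, polynomial integer weights | $\log^2n$ | $m^{1+o(1)}\log(2T)$ | $\operatorname{polylog}(mT)$ |

By Lemma 3.2, these algorithms also match every attainable regret guarantee $\sqrt{Tg(f(S))}$ with such a $g$, up to a factor $O(\sqrt{\Lambda+\tau})$.

## 6. Conclusion

For concave guarantees, and up to logarithmic factors, online labeling under any submodular cost reduces to labeling a random path. For directed graphs, that path can be sampled in almost-linear time.

We do not compete with non-concave guarantees. These can be much better when a large fixed cost gives access to many labelings. Matching them efficiently, and finding the right logarithmic factors, are left open.

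Knowing the directed graph in advance is essential. Suppose a transitive tournament is revealed node by node, each new node placed between the known negatives and the known positives and given a random label. The directed cut stays zero, yet every learner makes $n/2$ mistakes in expectation.

## References

- J. Abernethy, Y. H. Jung, C. Lee, A. McMillan, A. Tewari. Online learning via the differential privacy lens. NeurIPS, 2019.
- A. Asadpour, M. Goemans, A. Mądry, S. Oveis Gharan, A. Saberi. An $O(\log n/\log\log n)$-approximation algorithm for the asymmetric traveling salesman problem. SODA, 2010.
- J. van den Brand et al. A deterministic almost-linear time algorithm for minimum-cost flow. FOCS, 2023.
- R. Carr, S. Vempala. Randomized metarounding. Random Structures & Algorithms, 2002.
- N. Cesa-Bianchi, C. Gentile, F. Vitale. Fast and optimal prediction on a labeled tree. COLT, 2009.
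- N. Cesa-Bianchi, C. Gentile, F. Vitale, G. Zappella. Random spanning trees and the prediction of weighted graphs. JMLR, 2013.
- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. 2006.
- N. Cesa-Bianchi, O. Shamir. Efficient online learning via randomized rounding. NIPS, 2011.
- B. Chazelle, E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. Discrete & Computational Geometry, 1989.
- M. Dudík et al. Oracle-efficient online learning and auction design. FOCS, 2017.
- A. Frieze, G. Galbiati, F. Maffioli. On the worst-case performance of some algorithms for the asymmetric traveling salesman problem. Networks, 1982.
- M. Goemans, D. Williamson. A general approximation technique for constrained forest problems. SIAM J. Computing, 1995.
- M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. 1988.
- A. Guillory, J. Bilmes. Active semi-supervised learning using submodular functions. UAI, 2011.
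- M. Hein, S. Setzer, L. Jost, S. Rangapuram. The total variation on hypergraphs. NIPS, 2013.
- M. Herbster, G. Lever, M. Pontil. Online prediction on large diameter graphs. NIPS, 2008.
- M. Herbster, S. Pasteris, S. Ghosh. Online prediction at the limit of zero temperature. NIPS, 2015.
- M. Herbster, M. Pontil, L. Wainer. Online learning over graphs. ICML, 2005.
- J. John, S. Meierhans, M. Probst Gutenberg. An approximation algorithm for graph label selection. arXiv:2605.18623, 2026.
- A. Kalai, S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.
- A. Rakhlin, K. Sridharan. Efficient online multiclass prediction on graphs via surrogate losses. AISTATS, 2017.
- A. Razborov. On submodular complexity measures. In *Boolean Function Complexity*, 1992.
- D. Sleator, R. Tarjan. A data structure for dynamic trees. JCSS, 1983.
- Z. Svitkina, L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. SIAM J. Computing, 2011.
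- Y. Yoshida. Beyond cut balance: spectral sparsification of the nonlinear directed Laplacian. arXiv:2609.08177, 2026.
- B. Zhou. Accelerated local algorithms for personalized and regularized PageRank. arXiv:2609.14918, 2026.
- B. Zhou, Y. Sun, R. Babanezhad. Fast online node labeling for very large graphs. ICML, 2023.
- D. Zhou, J. Huang, B. Schölkopf. Learning from labeled and unlabeled data on a directed graph. ICML, 2005.

# Appendix

Appendix A proves the preliminary lemmas, Appendix B the structure theorems, and Appendix C the algorithmic results.

## A. Preliminary lemmas

### A.1 From regret to mistakes: the proof of Lemma 3.2

Predict the more likely output of the given learner, and pass it only the examples on which this prediction is wrong. On these $M$ examples its expected loss is at least $M/2$. If they are labeled by $S$, then $M/2\le\sqrt{Mg(f(S))}$, so $M\le4g(f(S))$. ∎

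### A.2 Learning on a path: the proof of Lemma 3.3

Let the prior $P$ draw the first label uniformly and flip it with probability $1/n$ at each step along $\sigma$. Then
$$\ln(1/P(S))\le\operatorname{sw}_\sigma(S)\ln n+2.$$
Exponential weights with this prior (Cesa-Bianchi and Lugosi, 2006) satisfies
$$\widehat L_T\le\frac{\eta L_T(S)+\ln(1/P(S))}{1-e^{-\eta}}.$$
Use $\eta/(1-e^{-\eta})\le1+\eta$ and average over $\sigma$.

The posterior is a Markov chain. Store products of its $2\times2$ transfer matrices in a balanced binary tree. An update or a marginal query then takes $O(\log n)$ time. ∎

## B. Existence of spines

### B.1 Random slices: the proofs of Lemma 4.1 and Corollary 4.2

We show by induction on $j\ge0$ that
$$\sum_{t=0}^j\mathbb Ef(R_t)\le\frac{f(\emptyset)+f(\mathcal V)}2+\sum_{i=1}^jf(S_i).\tag{2}$$
For $j=0$, the set $R_0$ is $\emptyset$ or $\mathcal V$ with equal probability.

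Let $j\ge1$ and $S=S_j$. Let $(P_t)$ and $(Q_t)$ be independent copies of the random sets for $S_1,\dots,S_{j-1}$. Extend both by $\mathcal V$ at index $-1$ and by $\emptyset$ at index $j$. Splitting the codes by their last bit gives the representation
$$R_t=(P_t\setminus S)\cup(Q_{t-1}\cap S),\qquad0\le t\le j.$$
Every node of $P_t$ lies in at least $t$ of the first $j-1$ sets, and every such node lies in $Q_{t-1}$. Hence $P_t\subseteq Q_{t-1}$. The sets $P_t$ and $Q_{t-1}\cap S$ therefore have union $R_t$ and intersection $P_t\cap S$. By submodularity,
$$f(R_t)\le f(P_t)+f(Q_{t-1}\cap S)-f(P_t\cap S).$$

Take expectations and sum over $t=0,\dots,j$. Since $P_t$ and $Q_t$ have the same law, the last two terms telescope to $f(S)-f(\emptyset)$. The term $f(P_j)=f(\emptyset)$ cancels the negative part. The induction hypothesis now gives (2).

Finally, $\mathbb Ef(R_0)\ge f(\mathcal V)/2$ and $\mathbb Ef(R_j)\ge f(\emptyset)/2$, because $f\ge0$. Subtracting these from (2) proves Lemma 4.1. ∎

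For the corollary, let $N_t$ be the number of codes of weight $t$ that occur. Query one node with each of these codes and label them by $R_t$. The labels are independent fair bits, so achievability gives $N_t/2\le a+b\,\mathbb Ef(R_t)$. Since $N_0,N_j\le1\le a$,
$$\sum_{t=0}^jN_t\le2+2(j-1)a+2b\sum_if(S_i)\le2\sum_iK(S_i).\qquad∎$$

### B.2 The spine theorem: the proof of Theorem 4.3

Fix a distribution $\pi$ over sets and put $\bar K=\mathbb E_\pi K(S)$. By the minimax theorem, it suffices to find an ordering with $\mathbb E_\pi\operatorname{sw}_\sigma(S)\le16\ell^2\bar K$. The left side is the length of the path $\sigma$ in the pseudometric
$$D(u,v)=\Pr_{S\sim\pi}[\mathbf 1_S(u)\ne\mathbf 1_S(v)].$$

Suppose $N$ nodes have pairwise distances at least $\delta\in(0,1]$. Draw $j=\lceil\ell/\delta\rceil\le2\ell/\delta$ independent sets from $\pi$. Each of the $N$ nodes shares its code with another of them with probability at most $ne^{-\delta j}\le1/2$. The expected number of codes is thus at least $N/2$. By Corollary 4.2 it is at most $2j\bar K$. Hence
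$$N\le8\ell\bar K/\delta.\tag{3}$$

Build a tree starting from any node. At each step, insert a node farthest from those already present and join it to its nearest one. If the $i$-th node is inserted at distance $\delta_i$, the first $i$ nodes have pairwise distances at least $\delta_i$. By (3), the tree has length at most
$$\sum_{i=2}^n\frac{8\ell\bar K}{i}\le8\ell^2\bar K.$$
A depth-first ordering is at most twice as long. ∎

### B.3 Directed cuts: the proof of Theorem 4.5

**Feasibility.** Let $\mathcal U$ be the family of sets in (1). By the minimax theorem, it suffices to show that every probability vector $(\mu_U)_{U\in\mathcal U}$ satisfies
$$\max_{x\in\mathcal C(a,b)}\sum_U\mu_U\,x(\delta^+U)\ge1.$$

For $(u,v)\in\mathcal E$, put $c_{uv}=\sum_{U\ni u,\,U\not\ni v}\mu_U$. Split the hub into an entry and an exit, joined by an arc of capacity $2a$. In the dual of the circulation problem, give the exit potential $0$ and the entry potential $r$. The maximum above then equals the minimum of
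$$2ar+2bZ,\qquad Z=\sum_{(u,v)\in\mathcal E}w_{uv}\,(c_{uv}+p_u-p_v)_+,$$
over all $r$ and potentials $p$ such that
$$p_v\ge0\quad\text{and}\quad p_v+\sum_{U\ni v}\mu_U\le r\qquad\text{for all }v\in\mathcal N.$$
These two constraints come from the uncapacitated hub arcs. They imply $r>0$.

We turn any dual solution into an adversary. Let $i(U)=\min(U\cap\mathcal V)$. Draw independent fair bits $\xi_1,\dots,\xi_n$ and an independent uniform $\theta\in[0,r]$. Define
$$H(v)=p_v+\sum_{U\ni v}\mu_U\,\xi_{i(U)}\in[0,r],\qquad S=\{v\in\mathcal V:H(v)>\theta\}.$$
On every arc, $H(u)-H(v)\le c_{uv}+p_u-p_v$. Using $\{v\in\mathcal N:H(v)>\theta\}$ as an extension of $S$, we get $\mathbb Ef(S)\le Z/r$.

Query the nodes in the order $1,\dots,n$. For $v\in\mathcal V$ we can write
$$H(v)=H_0(v)+d_v\xi_v,\qquad d_v=\sum_{U:\,i(U)=v}\mu_U.$$
Both $H_0(v)$ and the earlier labels are determined by $\theta,\xi_1,\dots,\xi_{v-1}$. With probability $d_v/r$ we have $H_0(v)\le\theta<H_0(v)+d_v$. In that case the label of $v$ is the fresh bit $\xi_v$.

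Since $\sum_vd_v=1$, every learner makes at least $1/(2r)$ expected mistakes. Achievability gives $1/(2r)\le a+bZ/r$, that is, $2ar+2bZ\ge1$. So (1) is feasible. Its constraints can be separated by minimum cuts, so a solution can be found in polynomial time.

**Rounding.** We use a known fact (Goemans and Williamson, 1995; Carr and Vempala, 2002). Suppose an undirected graph has weight at least $2$ on every cut that separates a given set of terminals. Then one can sample, in polynomial time, a tree containing the terminals that uses each edge with probability at most its weight.

Apply this to the weights $x_{uv}+x_{vu}$ and the terminals $\mathcal V\cup\{o\}$. A cut $U$ has weight $2x(\delta^+U)$, so (1) supplies the hypothesis. Order $\mathcal V$ by first appearance in a depth-first walk of the tree. The walk uses each edge twice, so
$$\mathbb E\operatorname{sw}_\sigma(U\cap\mathcal V)\le4x(\delta^+U)\qquad\text{for all }U\subseteq\mathcal N\cup\{o\}.\tag{4}$$
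If $U\subseteq\mathcal N$ attains $f(S)$, then $x(\delta^+U)\le2bf(S)+2a$. This gives the bound $8K(S)$. ∎

## C. Analysis of the algorithms

### C.1 PerturbCut: the proof of Theorem 5.1

**Lemma C.1.** If $(a,b)$ is achievable, then $\sum_Sn^{-2K(S)}\le e$.

*Proof.* Present the nodes in the order $1,\dots,n$, and always predict the more likely output of a learner achieving $(a,b)$. This deterministic rule makes at most $2K(S)$ mistakes on $S$. The set $M$ of nodes where it errs determines $S$. Hence the sum is at most
$$\sum_{M\subseteq\mathcal V}n^{-|M|}=(1+1/n)^n\le e.\qquad∎$$

**Lemma C.2.** If $(a,b)$ is achievable, then for every nonempty $U$ some $A\in\mathcal A(U)$ has $W(A)\le\kappa a+3\ell^{3/2}$.

*Proof.* Draw $\sigma$ from Theorem 4.3, restrict it to $U$, and build a balanced binary search tree on this ordering. Every root-to-leaf path has at most $h$ nodes. Let $B_\sigma$ have the column $e_{\rm root}$, and a column $e_{\rm child}-e_{\rm parent}$ for each tree edge. Define
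$$\Sigma=h\,\mathbb E_\sigma B_\sigma B_\sigma^\top,\qquad A=\Sigma^{1/2}.$$

Each $e_v$ with $v\in U$ is a sum of at most $h$ columns of $B_\sigma$. By Cauchy–Schwarz, $x_v^2\le x^\top\Sigma x$ for every $x\in\mathbb R^U$. Thus $\Sigma\succ0$ and $(\Sigma^{-1})_{vv}\le1$. Also $\operatorname{tr}\Sigma\le2hn$. So $A\in\mathcal A(U)$.

The tree edges at any one depth span intervals of $\sigma$ with disjoint interiors. Hence $S$ separates at most $h\operatorname{sw}_\sigma(S)$ tree edges. Since $h\le\ell/\ln2$, the centered Gaussian $Z_S=\langle A\xi,\mathbf 1_S\rangle$ has variance at most
$$h\big(1+16h\ell^2K(S)\big)\le36\ell^4K(S).$$

Take $\lambda=\ell^{-3/2}/3$, so that $18\lambda^2\ell^4=2\ell$ and $\lambda\kappa=4\ell$. Jensen's inequality and Lemma C.1 give
$$\mathbb E\max_S[Z_S-\kappa K(S)]\le\frac1\lambda\ln\sum_S\mathbb E\,e^{\lambda Z_S-\lambda\kappa K(S)}\le\frac1\lambda\ln\sum_Se^{-2\ell K(S)}\le3\ell^{3/2}.\qquad∎$$

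**Running time.** For fixed $A$ and $\xi$, a maximizer $S$ in the definition of $W$ is found by submodular minimization, which takes polynomial time (Grötschel et al., 1988). The symmetric part of $\mathbf 1_{S\cap U}\,\xi^\top$ is an unbiased subgradient of $W$. Its expected squared Frobenius norm is at most $n^2$.

The set $\mathcal A(U)$ is compact and has diameter $O(\sqrt{hn})$. Projection onto it is a convex problem in the eigenvalues. Projected stochastic subgradient descent therefore reaches expected error $1$ in $O(hn^3)$ steps. By Lemma C.2, each computed matrix satisfies, conditionally on the earlier ones,
$$\mathbb EW(A)\le\kappa a+3\ell^{3/2}+1\le2\kappa a.\tag{5}$$

Since $\sum_{v\in U}\|A^{-1}e_v\|^2\le|U|$, fewer than half of the nodes survive each iteration. So there are at most $h$ iterations. Step 3 minimizes a submodular function, whose smallest minimizer is unique.

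**Cost of the noise.** Put $\rho(S)=\gamma(h\kappa bf(S)-\langle z,\mathbf 1_S\rangle)$. Let $\widehat L^+_T$ be the expected loss of using $S_{t+1}$ in round $t$. The be-the-leader inequality (Kalai and Vempala, 2005) gives
$$\widehat L_T^+\le L_T(S)+\mathbb E\rho(S)+\mathbb E\max_{S'}(-\rho(S')).$$
The noise is centered, so $\mathbb E\rho(S)=\gamma h\kappa bf(S)$. Since $f\ge0$, the last term is at most $\gamma$ times the expected sum of $W(A)$ over the iterations. By (5),
$$\widehat L_T^+\le L_T(S)+2\gamma h\kappa K(S).\tag{6}$$

**Stability.** The objective defining $S_{t+1}$ is, up to a constant, the objective defining $S_t$ with $z$ shifted by $\pm e_{v_t}/\gamma$. Condition on all the matrices, and consider the iteration that removed $v_t$. The shift of $z$ is produced by translating that iteration's $\xi$ by $\pm A^{-1}e_{v_t}/\gamma$. The norm $s$ of this translation satisfies
$$s^2\le\frac2{\gamma^2}=\frac{\eta^2}{8\ln(2T)}\le\eta.$$

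Under the original Gaussian, the log-likelihood ratio against the translated one has law $N(s^2/2,s^2)$. It exceeds $\eta$ with probability at most $e^{-\eta^2/(8s^2)}\le1/(2T)$. Therefore
$$\Pr[S_t\text{ errs in round }t]\le e^\eta\Pr[S_{t+1}\text{ errs in round }t]+\frac1{2T}.$$
Sum over $t$ and apply (6). The theorem follows from $e^\eta\le1+2\eta$ and $\gamma h\kappa=O(\ell^{7/2}\sqrt{\ln(2T)}/\eta)$. ∎

### C.2 FlowSpine: the proof of Theorem 5.2

**Running time.** Each round solves one minimum-cost circulation problem on $O(m)$ arcs, with polynomially bounded integer data. This takes $m^{1+o(1)}$ time (van den Brand et al., 2023). The endpoints and values of a path decomposition are found in $O(m\log m)$ time with dynamic trees (Sleator and Tarjan, 1983).

**Each round adds few separated edges.** Let $U\subseteq\mathcal N$ attain $f(S)$, and let $x^1,x^2$ be the flows in the two copies. Their sum is a circulation on $\mathcal G$ with its hub, and it lies in $2\mathcal C(a,b)$. A path whose endpoints are separated by $S$ must enter or leave $U$. So the expected number of new tree edges separated by $S$ is at most
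$$x^1(\delta^+U)+x^1(\delta^-U)\le2(x^1+x^2)(\delta^+U)\le8K(S).\tag{7}$$

**Each round removes many nodes.** Let $|X|\ge2$. For the analysis only, take the circulation $x$ and the random ordering $\sigma$ from Appendix B.3, with $\sigma$ independent of $(A,B)$.

Let $\varphi$ be a maximum flow from $A$ to $B$ under capacities $x$, with supply or demand at most one at each node. Place $\varphi$ in copy 1 and $x-\varphi$ in copy 2. These have opposite imbalances, so the unit arcs complete them to a feasible circulation for step 3. The expected number of removed nodes equals the optimum of step 3. It is therefore at least the value
$$|\varphi|=\min_{U\subseteq\mathcal N\cup\{o\}}\big(|A\setminus U|+|B\cap U|+x(\delta^+U)\big).$$

List $X$ in the order $\sigma$, and pair the first node with the second, the third with the fourth, and so on. Let $P$ count the pairs with one node in $A$ and one in $B$. For any $U$, such a pair either contains a node of $(A\setminus U)\cup(B\cap U)$ or is separated by $U$. The pairs span disjoint intervals of $\sigma$, so
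$$P\le|A\setminus U|+|B\cap U|+\operatorname{sw}_\sigma(U\cap\mathcal V).$$
By (4), $|\varphi|\ge\mathbb E_\sigma P/4$. Averaging over the coins gives
$$\mathbb E|\varphi|\ge\frac{\lfloor|X|/2\rfloor}8\ge\frac{|X|}{24}.$$

Thus $\mathbb E(|X|-1)$ shrinks by a factor of $23/24$ in each round, and it is at most $1$ after $R$ rounds. With (7), the final tree has at most $8RK(S)+1$ edges separated by $S$ in expectation. Its depth-first ordering has at most twice as many switches. Lemma 3.3 gives the loss bound. ∎

### C.3 Unknown parameters: the proof of Corollary 5.3

Fix $S$ and $g$, and let $\Phi=f(S)$. By concavity, the line through $(\Phi,g(\Phi))$ and $(\Phi+1,g(\Phi+1))$ is at least $g$ at every nonnegative integer. It defines an achievable pair $(a,b)$ with $K(S)=g(f(S))$.

On realizable sequences a learner can memorize labels, so it never needs more than $n$ mistakes. As $f$ is integer-valued, we may therefore cap both $a$ and $b$ at $n$. Now raise $b$ to at least $1/F$, and round $a$ and $b$ up to powers of two. The pair stays achievable, and $K(S)\le4g(f(S))$.

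Run one learner for each such pair and each dyadic $\eta\in[1/(2\sqrt T),1]$. The three rows of the table use Theorem 5.1, Theorem 4.5 with Lemma 3.3, and Theorem 5.2. In the second row, discard the pairs for which (1) is infeasible. The number of learners is $J=\operatorname{polylog}(nFT)$, so $\ln J=O(\tau)$.

For the right pair, and $\eta$ within a factor of two of $\min\{1,\sqrt{\Lambda K(S)/T}\}$, the regret is $O(\sqrt{T\Lambda K(S)})$. Combining the learners by exponential weights adds $O(\sqrt{T\ln J})$.

For the mistake bound, combine them with learning rate $1$ instead. This costs a constant factor and an additive $O(\ln J)$. ∎
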